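# Discrete-Time Sequence-Form Replicator Dynamics Can Take Exponential Time in Zero-Sum Games of Perfect Information

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sequence-form replicator dynamics (SFRD) evolve strategies directly on a game tree and so avoid the exponentially large normal form. Their discrete-time version has been linked to counterfactual regret minimization and used to approximate equilibria. In this paper, we show that it can need exponentially many iterations, even in two-player zero-sum games of perfect information. Payoffs lie in $[-2,2]$ and are made positive by adding a constant $C$. The players start from uniform strategies and update simultaneously. For each fixed $C\ge3$, we construct games with at most $N$ histories and one coin flip in which, for $2^{\Omega(N)}$ iterations, every current profile has exploitability at least $2/5$ and every average profile has exploitability at least $1/(9C)$. For $C\ge6$, these games satisfy the learning-rate condition of the known regret bound. We also show that the worst case in this class is singly exponential: for fixed $C>2$, exploitability tends to zero in every two-player zero-sum perfect-information game, and it first reaches any fixed accuracy within $2^{O(N^3\log N)}$ iterations.

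**Categories and Subject Descriptors:** I.2.11 [Distributed Artificial Intelligence]: Multiagent systems

**General Terms:** Algorithms, Economics, Theory

**Keywords:** Replicator dynamics; sequence form; perfect information; dominated actions; lower bounds

## 1. INTRODUCTION

Under replicator dynamics [11], the share of a strategy grows according to its fitness. A game tree can have exponentially many pure strategies, so these shares are expensive to track. Gatti, Panozzo, and Restelli [4] addressed this by defining the dynamics on the sequence form [7], whose size is linear in that of the tree.

Lanctot [8] related discrete-time SFRD to counterfactual regret minimization (CFR) [13]. He gave a regret bound under a condition on an implicit learning rate, and observed average strategies approaching equilibrium in Kuhn poker. He pointed out that the condition can fail in perfect-information games. He also left open whether SFRD removes strictly dominated actions, as CFR does under suitable conditions [5].

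Several nearby questions have been studied. Cressman and Schlag [2] analyze the long-run behavior of continuous-time replicator dynamics in generic perfect-information games. In discrete time, normal-form replicator dynamics eliminate strategies that are strictly dominated by a pure strategy [10]. Dekel and Scotchmer [3] showed that domination by a mixed strategy is not enough, because long-run growth depends on the logarithm of fitness. Exponential lower bounds are known for dual averaging in general-sum dominance-solvable games [12] and for softmax policy gradient in Markov decision processes [9]. In zero-sum matrix games, the current strategies of optimistic multiplicative weights can converge arbitrarily slowly, although their averages converge quickly [1]. These results do not bound the running time of SFRD.

In this paper, we determine the worst-case time for discrete-time SFRD to first reach a small fixed exploitability in two-player zero-sum perfect-information games, up to a polynomial in the exponent. We assume a fixed payoff shift, uniform initial strategies, and simultaneous updates.

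The main result is a $2^{\Omega(N)}$ lower bound for both current and average strategies (Theorem 1). It holds for every shift $C\ge3$ of payoffs in $[-2,2]$, with games that depend on $C$. This includes the shift of 3 used in [8]. During the whole period, player 1's average strategy takes a strictly dominated action with probability at least $0.99$. The normal-form dynamics discard these actions within $O(N)$ iterations (Theorem 2). Finally, we prove convergence with a singly exponential bound on the first hitting time (Theorem 3).

We borrow two ideas: the concavity effect of [3], and the use, as in [12], of accumulated scores to make each stage outlast the previous one. The difficulty here is to sustain such stages at constant exploitability in a zero-sum game, where both players have pure optimal strategies available throughout.

## 2. GAME THEORY BACKGROUND

All games are finite, two-player, zero-sum, and of **perfect information**. Chance moves are allowed. We write $N$ for the number of histories (nodes) and $ha$ for the successor of $h$ under action $a$. Player 1 (he) receives $u_1\in[-2,2]$ at a leaf, and player 2 (she) receives $u_2=-u_1$.

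A **behavioral profile** $\sigma$ gives each action $a$ at $h$ a probability $\sigma(h,a)$. The **value** $V(h)$ is player 1's expected payoff from $h$ onward under $\sigma$, and the value of action $a$ is $V(ha)$. If player $i$ moves at $h$, then $\pi(h)$ is the product of the probabilities of the opponent's and chance's actions on the path to $h$. The **realization weight** $x(h,a)$ is the product of player $i$'s own probabilities on the path to $ha$. The **average profile** $\bar\sigma_T$ averages the realization weights of $\sigma_0,\dots,\sigma_{T-1}$.

The **exploitability** of a profile is

$$\operatorname{expl}(\sigma)=\max_{\sigma_1'}u_1(\sigma_1',\sigma_2)-\min_{\sigma_2'}u_1(\sigma_1,\sigma_2').$$

It is at most 4 and is convex in the realization weights. An action is **strictly dominated** if some strategy of its owner earns more from that node onward than the action does, whatever the subsequent play [5].

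### 2.1 Sequence-Form Replicator Dynamics

Fix a **shift** $C>2$, and let player $i$ move at $h$. The **fitness** $F_t(h,a)$ is $C$ plus the expected payoff of player $i$ when that player moves toward $h$, takes $a$, and otherwise follows $\sigma_t$. Discrete-time SFRD [4, 8] updates all weights simultaneously by

$$x_{t+1}(h,a)=x_t(h,a)\,\frac{F_t(h,a)}{C+u_i(\sigma_t)}.\tag{1}$$

The **uniform start** makes all actions at a node equally likely at time 0.

Let $F_t(h)=\sum_a\sigma_t(h,a)F_t(h,a)$. This is the fitness of the mover's previous choice, or $C+u_i(\sigma_t)$ if there is none. Define

$$r_t(h,a)=F_t(h,a)-F_t(h)=\pm\,\pi_t(h)\bigl(V_t(ha)-V_t(h)\bigr),$$

with the plus sign for player 1. Dividing Equation 1 by the same equation for the previous choice gives

$$\sigma_{t+1}(h,a)=\sigma_t(h,a)\left(1+\frac{r_t(h,a)}{F_t(h)}\right).\tag{2}$$

The **lead** of $a$ over $b$ at $h$ is $\ln(\sigma(h,a)/\sigma(h,b))$. In one step it changes by $\ln(F(h,a)/F(h,b))$, in favor of the action whose value the mover prefers. All fitnesses lie in $[C-2,C+2]$, so for $C\ge3$,

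$$\frac{\pi(h)\,|V(ha)-V(hb)|}{C+2}\le\left|\ln\frac{F(h,a)}{F(h,b)}\right|\le\pi(h)\,|V(ha)-V(hb)|.\tag{3}$$

For such $C$, one step also changes a probability by a factor of at most 5 and a lead by less than 2.

### 2.2 Regret Minimization

The **average regret** of player $i$ after $T$ iterations is

$$\max_{s}\frac1T\sum_{t<T}\bigl(u_i(s,\sigma_{t,-i})-u_i(\sigma_t)\bigr).$$

The quantity $r_t(h,a)$ is the instantaneous counterfactual regret of [13]. For a pure strategy $s$ of player $i$, telescoping the values along the path of play gives the standard identity

$$u_i(s,\sigma_{t,-i})-u_i(\sigma_t)=\sum_h r_t(h,s(h)),\tag{4}$$

where $h$ ranges over the nodes of player $i$ that $s$ does not itself avoid.

The regret bound in [8, Theorem 5] assumes that the learning rate

$$\eta_t(h)=1-\frac{\min_aF_t(h,a)}{\max_aF_t(h,a)}$$

never exceeds $1/2$. Since $\eta_t(h)\le4/(C+2)$, this holds whenever $C\ge6$. Scaling the shifted payoffs into $[0,1]$, as [8] does, changes neither $\eta$ nor the dynamics.

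## 3. AN EXPONENTIAL LOWER BOUND FOR SFRD

We first describe the games. We then show that play divides into rounds whose lengths grow geometrically.

In this section $C\ge3$ and $\gamma=1/(8C)$. **The symbols $O$, $\Omega$, and $\Theta$ hide factors bounded above and below by fixed powers of $C$, and independent of all other parameters.** Thus $\gamma=\Theta(1)$. Let $\delta$ be the largest power of $1/2$ below $C^{-c_0}$, where $c_0$ is a sufficiently large absolute constant. Every $O(\delta)$ term below is then smaller than every $\Omega(1)$ term. We put $S=\ln(1/\delta)$ and write $\approx$ for equality up to $O(\delta)$.

### 3.1 The Games

Fix $k\ge1$. Table 1 defines the game, for $0\le j\le k+1$. A number after an action denotes a leaf with that payoff to player 1.

| Node | Mover | Actions | Initial probabilities |
|---|---|---|---|
| root | 1 | *out*: $-\gamma$; *in*: coin | *in*: $\delta$ |
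| coin | chance | $h_0$ or $h_1$ | $1/2$ each |
| $h_j$ | 1 | *bait*: $P_j$; *trap*: $Q_j$; *safe*: $G_j$ | uniform |
| $P_j$ | 2 | *miss*: $2$; *punish*: $-1$ | *punish*: $\delta$ |
| $Q_j$ | 2 | *miss*: $1$; *punish*: $-1-4\gamma$ | *punish*: $2^{-1/\delta^2}$ |
| $G_j$ | 2 | *stop*: $0$; *go*: $h_{j+2}$ | *go*: $\delta^3$ |

**Table 1: The game and its initial profile.**

There are three exceptions at the ends of the tree.

- The nodes $h_0$ and $h_1$ have no *bait*.
- At $h_0$, *trap* leads directly to the payoff $-1-4\gamma$, and *safe* has initial probability $2^{-1/\delta^6}$.
- The nodes $h_{k+2}$ and $h_{k+3}$ are leaves with payoff 0.

Statements about absent nodes or actions are vacuous. The coin selects one of two **tracks**, $h_0,h_2,\dots$ or $h_1,h_3,\dots$. We call the nodes $G_j$ **gates**.

Playing *in* and then always *safe* earns exactly 0 against every opponent. Always punishing holds player 1 to at most 0. So the minimax value is 0, and *out* is strictly dominated by a pure strategy.

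The nonuniform probabilities in Table 1 can be obtained from the uniform start.

**Lemma 1.** *Suppose a node has two actions, one leading to a leaf and the other, $a$, having initial probability $2^{-m}$. Replace it by $m$ consecutive nodes of the same player. Each offers a copy of the leaf or a step onward, initially with equal probability, and the last step leads where $a$ led. Then at all times the last step has the weight that $a$ had, the copies together have the weight of the original leaf action, and the weights elsewhere are unchanged.*

*Proof.* This holds at time 0. If it holds at time $t$, then the last step has the fitness of $a$ and each copy has the fitness of the original leaf action. The fitnesses elsewhere and both expected payoffs are unchanged. Equation 1 gives the claim at time $t+1$. □

Every nonuniform node has this form, so it suffices to analyze Table 1.

The construction works because player 2 learns only to the extent that player 1 plays *in*, whereas player 1 keeps learning in the tracks while he is *out*. Suppose his trap at $h_j$ is being punished and his trap at $h_{j+1}$ is not. Then *safe* gains on *trap* at $h_j$ at rate $\alpha$, and loses to *trap* at $h_{j+1}$ at rate $\beta$, where

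$$\alpha=\ln\frac{C+1/2}{C-2\gamma},\qquad\beta=\ln\frac{C-2\gamma}{C-1/2-2\gamma}.$$

Our choice of $\gamma$ gives

$$(C-2\gamma)^2-(C+\tfrac12)(C-\tfrac12-2\gamma)=\gamma+4\gamma^2,$$

so $\beta-\alpha=\Omega(1)$. In clearing one deficit, player 1 therefore builds a larger one.

When he finally enters, player 2 learns to punish the bait at $h_{j+2}$, and this persuades her to open $G_j$. She then punishes the trap at $h_{j+1}$ and drives him out. The situation repeats with $j+1$ in place of $j$.

The old gates must stay open. During successive entries, the lead of *go* at such a gate alternately rises and falls, at the rates

$$\rho_+=\ln\frac{C}{C-1/2},\qquad\rho_-=\ln\frac{C+1/2}{C}.$$

Here too concavity helps, since $\rho_+-\rho_-=\Omega(1)$.

### 3.2 One Round of Play

Let $K$ be the initial lead of *miss* at the nodes $Q_j$. Put

$$\mu=\frac{1+\beta/\alpha}{2},\quad\tau=\frac{K}{\ln\frac{C+1+2\gamma}{C}},\quad W=\frac{\tau(\rho_++\rho_-)}2,\quad D=\frac{\tau(\rho_+-\rho_-)}4.$$

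Then $\mu-1=\Theta(1)$, and $K,\tau,W,D$ are all $\Theta(\delta^{-2})$. Let $\Lambda_0=\Theta(\delta^{-6})$ be the initial lead of *trap* over *safe* at $h_0$.

**Definition 1.** A time is **$j$-ready** if the following hold, where $\Lambda_j$ denotes the lead of *trap* over *safe* at $h_j$ at that time.

- **(I1)** *In* has probability between $\delta/5$ and $\delta$, and $\Lambda_j\ge\mu^j\Lambda_0$.
- **(I2)** *Punish* has probability at least $1-\delta$ at $P_i$ for $i\le j+1$ and at $Q_i$ for $i\le j$.
- **(I3)** At $h_j$, *bait* is at most as likely as *safe*. At $h_{j+1}$, all leads are at most $\delta^2\Lambda_j$.
- **(I4)** For $i<j$, *safe* leads each alternative at $h_i$ by at least $\Lambda_j$ if $j-i$ is even, and by at least $\delta\Lambda_j$ if $j-i$ is odd.
- **(I5)** For $i<j$, the lead of *go* at $G_i$ is at least $(j-i)D$ if $j-i$ is even, and at least $(j-i)D+W$ if $j-i$ is odd.

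Time 0 is 0-ready. For $j<k$, **round $j$** starts at a $j$-ready time and consists of the six consecutive phases in Table 2. We abbreviate $\Lambda_j$ to $\Lambda$.

| Phase | Ends as soon as | Length |
|---|---|---|
| 1 | *trap* at $h_{j+1}$ has probability $\ge1-\delta$ | $O(\delta^2\Lambda)$ |
| 2 | *safe* at $h_j$ has probability $>\delta$ | $(1+O(\delta))\Lambda/\alpha$ |
| 3 | *in* has probability $>\delta$ | $\Theta(\Lambda)$ |
| 4 | *in*, *punish* at $P_{j+2}$, and *go* at $G_j$ each have probability $\ge1-\delta$ | $O(S)$ |
| 5 | *punish* at $Q_{j+1}$ has probability $>\delta$ | $(1+O(\delta))\tau$ |
| 6 | *in* has probability $\le\delta$ | $O(K)$ |

**Table 2: The phases of round $j$. The lengths are proved below.**

In phases 1–3, the **fresh** nodes are $P_i$ for $i\ge j+2$, $Q_i$ for $i\ge j+1$, and $G_i$ for $i\ge j$. The nodes $P_{j+2}$, $Q_{j+1}$, and $G_j$ cease to be fresh once phase 4 begins. We maintain two standing conditions.

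- **(S1)** The probabilities of *stop* at $G_i$ and of *bait* and *trap* at $h_i$, summed over $i<j$, total at most $\delta$.
- **(S2)** At each fresh node, the lead is within 1 of its initial value.

We argue by induction on time, assuming Lemmas 2–4 for earlier rounds. Lemmas 2 and 3 use the standing conditions, and Lemma 4 verifies them. This is not circular. Our estimates for the strategies at time $t$ use the conditions only before $t$, and our upper bounds on lengths and losses also apply to unfinished phases.

We record three consequences. First, by (S2), fresh nodes satisfy

$$V(P_i)\approx2,\qquad V(Q_i)\approx1,\qquad V(G_i)\approx0.$$

Second, the probability of *punish* never decreases. So the nodes listed in (I2) satisfy $V(P_i)\approx-1$ and $V(Q_i)\approx-1-4\gamma$ from now on.

Third, by (S1), $\pi(h_i)\approx1/2$ for $i\le j+1$. For $i<j$, both $V(h_i)$ and $V(G_i)$ are within $O(\delta)$ of the value of whichever of $h_j,h_{j+1}$ lies in their track. Consider an action of value $v$ at $h_i$, $i\le j+1$, while the other track has value $v'$. Its fitness is

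$$F\approx C+(v+v')/2.\tag{5}$$

This does not involve the probability of *in*.

**Lemma 2.** *Phases 1–3 have the lengths in Table 2, and the following hold.*

*(a) The probabilities of "in" during these phases sum to $O(\delta)$.*

*(b) In phases 2 and 3, the lead of trap over safe at $h_{j+1}$ grows by an amount $E$ with $(\beta/\alpha-O(\delta))\Lambda\le E\le O(\Lambda)$.*

*(c) When phase 3 ends, safe at $h_j$ and trap at $h_{j+1}$ lead each alternative by $\Omega(\Lambda)$, and bait at $h_{j+2}$ leads each alternative by $\Theta(\delta^3\Lambda)$.*

*Proof.* Throughout these phases, the values of (*bait*, *trap*, *safe*) are $\approx(-1,-1-4\gamma,0)$ at $h_j$ and $\approx(-1,1,0)$ at $h_{j+1}$. By Equation 3, *safe* at $h_j$ and *trap* at $h_{j+1}$ gain $\Theta(1)$ per step on each alternative, and their probabilities increase. By (I3), phase 1 lasts $O(\delta^2\Lambda+S)=O(\delta^2\Lambda)$ steps, and *bait* stays at most as likely as *safe* at $h_j$.

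It follows that $V(h_j)\approx-1-4\gamma$ in phases 1 and 2, and $V(h_{j+1})\approx1$ in phases 2 and 3. By Equation 5, each step of phase 2 lowers the lead of *trap* over *safe* by $\approx\alpha$ at $h_j$ and raises it by $\approx\beta$ at $h_{j+1}$. At $h_j$ this lead starts the phase at $\Lambda-O(\delta^2\Lambda)$ and ends it at $S+O(1)$. This gives the length of phase 2 and the lower bound in (b).

In phases 1 and 2, the value of *in* is at most $-2\gamma+O(\delta)$. So *out* gains $\Theta(1)$ per step, and its lead reaches $\Theta(\Lambda)$. After $O(S)$ steps of phase 3, *safe* has probability at least $1-\delta$ at $h_j$. From then on, *in* has value $\approx1/2$ and gains $\Theta(1)$ per step. Phase 3 therefore lasts $\Theta(\Lambda)$ steps. This gives the upper bound in (b) and the first two claims in (c).

The probability of *in* falls geometrically from at most $\delta$, is $e^{-\Omega(\Lambda)}$ for $O(S)$ steps, and then rises geometrically until it passes $\delta$. This proves (a).

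Finally, $G_j$ and the three children of $h_{j+2}$ have been fresh since time 0. Hence *bait* has always been best at $h_{j+2}$, and its leads have grown from 0 by $O(\delta^3)$ per step. Earlier rounds $i$ lasted $O(\Lambda_i)$ steps and had $\Lambda_{i+1}\ge\mu\Lambda_i$, so the elapsed time is $O(\Lambda)$. In the present round $\pi(h_{j+2})=\Theta(\delta^3)$, so the leads have grown by $\Omega(\delta^3)$ in each of $\Omega(\Lambda)$ steps. This completes (c). □

We next follow the short period in which player 1 enters.

**Lemma 3.** *Phases 4–6 have the lengths in Table 2, and the following hold.*

*(a) The alternatives to the three actions named in Lemma 2(c) have probability $e^{-\Omega(\delta^{-3})}$ throughout these phases.*

*(b) Let $i\le j$. In phase 5, the lead of go at $G_i$ rises monotonically by $W+2D+O(1/\delta)$ if $j-i$ is even, and falls monotonically by $W-2D+O(1/\delta)$ if $j-i$ is odd. Its decreases in phases 4 and 6 total $O(S)$.*

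*Proof.* The leads in Lemma 2(c) are $\Omega(\delta^{-3})$, and they change by less than 2 per step. They therefore remain $\Omega(\delta^{-3})$ for the next $\delta^{-5/2}$ steps. We show that the round ends within $O(\delta^{-2})$ steps, which proves (a). During this time,

$$V(h_j)\approx V(G_j),\quad V(h_{j+1})\approx V(Q_{j+1}),\quad V(h_{j+2})\approx V(P_{j+2}).$$

In particular, $V(h_j)\ge-1-O(\delta)$.

*Phase 4.* The lead of *miss* at $Q_{j+1}$ starts within 1 of $K$, so *punish* there has probability at most $\delta$ for $\Omega(K)$ steps. As long as it does, *in* has value at least $-O(\delta)$ and gains $\Theta(1)$ per step on *out*. After $O(S)$ steps, *in* has probability at least $1-\delta$. Then $\pi\approx1/2$ at $P_{j+2}$, at $Q_{j+1}$, and at every $G_i$ with $i\le j$.

After $O(S)$ more steps, *punish* has probability at least $1-\delta$ at $P_{j+2}$, so $V(h_{j+2})\approx-1$. The lead of *go* at $G_j$ is still at least $-O(S)$, and it now rises by $\Theta(1)$ per step. So the phase ends after $O(S)$ steps in all.

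*Phase 5.* The three actions that ended phase 4 keep gaining. Thus $V(h_j)\approx-1$ and $V(h_{j+1})\approx1$. At $Q_{j+1}$ or at a gate $G_i$ with $i\le j$, an action of value $v$ has fitness $\approx C-(v+v')/2$, where $v'$ is the value of the other track. This gives three rates.

- At $Q_{j+1}$, *miss* has fitness $\approx C$ and *punish* has fitness $\approx C+1+2\gamma$. The lead of *miss* falls from $K-O(S)$ to $S+O(1)$, which takes $(1+O(\delta))\tau$ steps.
- At $G_i$ with $j-i$ even, *go* has fitness $\approx C$ and *stop* has fitness $\approx C-1/2$. So *go* gains $\approx\rho_+$ per step.
- At $G_i$ with $j-i$ odd, *go* has fitness $\approx C$ and *stop* has fitness $\approx C+1/2$. So *go* loses $\approx\rho_-$ per step.

Since $\tau\rho_\pm=W\pm2D$ and $\delta\tau=O(1/\delta)$, the claim about phase 5 in (b) follows. At the end of the phase, the lead of *in* is $\Theta(K)$.

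*Phase 6.* This lead keeps the probability of *in* above $1-\delta$ for $\Omega(K)$ steps. Within the first $O(S)$ of them, *punish* reaches probability $1-\delta$ at $Q_{j+1}$, and *go* at $G_j$ keeps a lead of $\Omega(K)$. From then on, $V(h_j)\approx-1$ and $V(h_{j+1})\approx-1-4\gamma$. So *go* gains at every gate $G_i$ with $i\le j$, which completes (b). Also, *in* loses $\Theta(1)$ per step, and the phase ends within $O(K)$ steps. □

It remains to control the old nodes and the fresh nodes.

**Lemma 4.** *Conditions (S1) and (S2) hold throughout round $j$. The round ends at a $(j+1)$-ready time, with $\mu\Lambda\le\Lambda_{j+1}\le O(\Lambda)$.*

*Proof.* Phases 1, 4, 5, and 6 together last $O(\delta^2\Lambda)$ steps. By (I3) and Lemma 2(b),

$$\Lambda_{j+1}=E+O(\delta^2\Lambda).\tag{6}$$

Since $\beta/\alpha-\mu=\Omega(1)$, this gives the bounds on $\Lambda_{j+1}$. The probability of *in* changes by a factor of at most 5 in the last step, so (I1) holds for $j+1$. Phases 4 and 6 establish (I2).

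At $h_{j+1}$, *safe* gains $\Omega(\Lambda)$ on *bait* in phases 1–3 and loses at most $O(K)$ afterwards. At $h_{j+2}$, all leads end at most $O(\delta^3\Lambda+K)\le\delta^2\Lambda_{j+1}$. This proves (I3).

*Old nodes of player 1.* Let $i<j$. Every alternative to *safe* at $h_i$ has value at most $-1+O(\delta)$.

Suppose $j-i$ is even. By Equation 5, a lead of *safe* falls in each step of phase 2 by at most

$$\ln\frac{C}{C-2\gamma}+O(\delta)\le\frac\alpha3.$$

Here we used $\ln\frac{C}{C-2\gamma}\le\frac{2\gamma}{C-2\gamma}\le\frac15\cdot\frac{1/2}{C+1/2}\le\frac\alpha5$, which holds for $C\ge3$. In phase 3 the lead can fall only during the first $O(S)$ steps. It therefore stays above $\Lambda/2$, which exceeds $\delta\Lambda_{j+1}$.

Suppose $j-i$ is odd, and write $v=V(h_j)$. In each step of phases 2 and 3, a lead of *safe* at $h_i$ grows by at least

$$\ln\frac{C+(v+1)/2}{C+(v-1)/2}-O(\delta).$$

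This exceeds the contribution of that step to $E$, which is $\approx\ln\frac{C+(v+1)/2}{C+v/2}$. So the lead stays above $\delta\Lambda/2$ and ends at least $\delta\Lambda+E-O(\delta^2\Lambda)$. By Equation 6, this is at least $\Lambda_{j+1}$. The two cases prove (I4).

*Old gates.* At any node of player 2, $\pi$ is at most the probability of *in*. By Equation 3 and Lemma 2(a), her leads change by $O(\delta)$ in phases 1–3. This change and the error terms of Lemma 3(b) total less than $D/2$.

Let $i<j$. If $j-i$ is even, the lead of *go* stays above $(j-i)D/2$ and ends above $(j+1-i)D+W$. If $j-i$ is odd, it stays above $(j+1-i)D$. At $G_j$, it is positive when phase 5 starts and ends above $D+W$. This proves (I5).

These bounds also show that, at all times in the round, the sum in (S1) is at most

$$2j\,e^{-\delta\Lambda/2}+\sum_{l\ge1}e^{-lD/2}\le\delta.$$

The last inequality uses $\Lambda\ge(1+j(\mu-1))\Lambda_0$ and $D=\Theta(\delta^{-2})$.

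*Fresh nodes.* For $j+3\le l\le k+1$, all children of $h_l$ have been fresh so far. So *safe* has always been worst there and has probability at most $1/3$. The path to a fresh node with index $i$ uses at least $m=\max\{0,\lfloor(i-j-3)/2\rfloor\}$ such actions.

By Lemma 2(a), the values of $\pi$ at this node sum to $O(\delta\,3^{-m})$ over phases 1–3. If the node is still fresh in phases 4–6, its path also uses *safe* at $h_{j+1}$, or *trap* or *safe* at $h_{j+2}$. By Lemma 3(a), these phases add at most $O(K)\,e^{-\Omega(\delta^{-3})}\,3^{-m}\le\delta\,3^{-m}$.

A node with index $i$ is fresh only in rounds $j\le i$, and the factors $3^{-m}$ for these rounds sum to at most 6. By Equation 3, its lead has moved by $O(\delta)<1$ since time 0. This proves (S2). □

### 3.3 The Lower Bound

We can now state the main result.

**Theorem 1.** *There is an absolute constant $c$ such that, for every $C\ge3$ and $N\ge C^c$, some two-player zero-sum perfect-information game has the following properties. It has at most $N$ histories, payoffs in $[-2,2]$, minimax value 0, and one chance node, which is a fair coin. Under discrete-time SFRD with shift $C$ and the uniform start, for every $1\le T\le\exp(N/C^c)$:*

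*(i) Player 1 can earn at least $2/5$ against player 2's strategy in $\sigma_{T-1}$. Hence $\operatorname{expl}(\sigma_{T-1})\ge2/5$.*

*(ii) Player 1's average strategy takes a strictly dominated action with probability at least $0.99$.*

*(iii) Both $\operatorname{expl}(\bar\sigma_T)$ and player 1's average regret are at least $1/(9C)$.*

*Proof.* After applying Lemma 1, the game has $O(k\delta^{-2}+\delta^{-6})\le C^{c_1}k$ histories, for an absolute constant $c_1$. By Lemmas 2–4, rounds $0,\dots,k-1$ all take place. They last $\Omega(\mu^{k-1}\Lambda_0)\ge\mu^k$ steps. Take $k=\lfloor N/C^{c_1}\rfloor$. Since $\ln\mu=\Omega(1)$, we have $\mu^k\ge\exp(N/C^c)$ for a suitable absolute $c$.

(i) In phases 1–5 of round $j$, player 1 can play *in*, *trap* at $h_{j+1}$, and *safe* everywhere else. By (S1) and $V(Q_{j+1})\approx1$, this earns $\approx1/2$. In phase 6, *go* has probability at least $1-\delta$ at $G_j$, and $Q_{j+2}$ is fresh. Playing *trap* at $h_{j+2}$ instead then earns $\approx1/2$.

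(ii) In each round, *in* has probability at most $\delta$ for the first $\Omega(\delta^{-6})$ or more steps, and only $O(\delta^{-2})$ steps follow. Its average probability over any initial segment is therefore at most $2\delta$. All remaining probability is on copies of *out*, each of which is strictly dominated.

(iii) By always punishing, player 2 holds the average strategy to at most $-0.99\gamma<-1/(9C)$. Player 1's average realized payoff is at most $-\gamma(1-2\delta)+4\delta\le-1/(9C)$, while *in* followed by *safe* would have earned 0. □

For $C\ge6$, these games satisfy the hypothesis of [8, Theorem 5]. The bound stated there has a second-order term that need not vanish, and Theorem 1 does not contradict it. Theorem 1 does show that, under the same hypothesis, the bound cannot be improved to $\operatorname{poly}(N)/T^{p}$ for any $p>0$. CFR has a bound of this form with $p=1/2$ [13].

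Small learning rates do not rescue the current strategies. With $C=N^{1/(2c)}$, every $\eta_t(h)$ is polynomially small, and part (i) still holds for $\exp(\sqrt N)$ iterations.

## 4. UPPER BOUNDS

We first show that the delay for player 1 disappears under the two dynamics closest to Equation 1. We then bound the delay under Equation 1 itself. From here on, asymptotic notation treats $C$ as fixed.

### 4.1 Normal-Form and Continuous-Time Dynamics

The normal-form discrete-time replicator dynamics multiply the weight of each pure strategy by its shifted expected payoff, and then normalize. The uniform start corresponds to the uniform distribution on pure strategies, which gives each a weight of at least $2^{-N}$.

**Theorem 2.** *Run the normal-form dynamics on a game from Theorem 1, with the same shift and the uniform start. At time $t$, player 1 plays "out" with probability at most $2^N(1-1/(8C^2))^t$. His average strategy after $T$ iterations guarantees at least $-4CN/T$.*

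*Proof.* Fix a pure strategy that plays *in* and always *safe*. Its fitness is always $C$, while strategies that play *out* have fitness $C-\gamma$. This proves the first claim.

Let $z_t$ be player 1's expected payoff at time $t$. Fix a pure strategy of player 2 that always punishes, and let $w_t\in[0,2]$ be its payoff at time $t$. The weights of the two fixed strategies never exceed 1, so

$$\sum_{t<T}\ln\frac{C}{C+z_t}\le N,\qquad\sum_{t<T}\ln\frac{C+w_t}{C-z_t}\le N.$$

Adding these and using $(C+z_t)(C-z_t)\le C^2$ gives $\sum_t\ln(1+w_t/C)\le2N$. Hence $\sum_tw_t\le4CN$. Some best response to the average strategy always punishes, and the second claim follows. □

The discrete-time realization equivalence stated in [4, Theorem 10] and [8, Theorem 2] therefore does not hold along trajectories. Its proof needs a mixed strategy that chooses independently at different nodes, and the normal-form update does not preserve this independence.

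Continuous-time SFRD satisfies $\frac{d}{dt}\ln\sigma_t(h,a)=r_t(h,a)$. Integrating Equation 4 from the uniform start bounds the sum of the two cumulative regrets by $N$. Its average profile thus has exploitability at most $N/T$ in all the games considered here. This is the known no-regret property of continuous-time replicator dynamics [6].

### 4.2 Discrete-Time SFRD

The upper bound rests on the fact that values cannot oscillate much. This uses both perfect information and the zero-sum assumption.

**Lemma 5.** *Let $C>2$. If the subtree at $h$ has $n(h)$ nodes, then $\sum_{t\ge0}|V_{t+1}(h)-V_t(h)|\le8n(h)$.*

*Proof.* Fix a horizon. Let $U(h)$ and $L(h)$ be the total increase and total decrease of $V_t(h)$ up to that horizon, so that $|U(h)-L(h)|\le4$. At a nonterminal node,

$$V_{t+1}(h)-V_t(h)=\sum_a\bigl(\sigma_{t+1}(h,a)-\sigma_t(h,a)\bigr)V_t(ha)+\sum_a\sigma_{t+1}(h,a)\bigl(V_{t+1}(ha)-V_t(ha)\bigr).$$

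The first sum is zero at a chance node. At a player's node, Equation 2 shows that it equals

$$\pm\frac{\pi_t(h)}{F_t(h)}\sum_a\sigma_t(h,a)\bigl(V_t(ha)-V_t(h)\bigr)^2.$$

So $L(h)\le\sum_aL(ha)$ at nodes of player 1 or chance, and $U(h)\le\sum_aU(ha)$ at nodes of player 2. In either case,

$$\max\{U(h),L(h)\}\le4+\sum_a\max\{U(ha),L(ha)\}.$$

Induction from the leaves bounds both totals by $4n(h)$. □

**Theorem 3.** *Fix $C>2$. Run discrete-time SFRD from the uniform start in a two-player zero-sum perfect-information game with $N$ histories and payoffs in $[-2,2]$. Then $\operatorname{expl}(\sigma_t)\to0$ and $\operatorname{expl}(\bar\sigma_t)\to0$. Moreover, for every $\epsilon\in(0,1/2]$ there are times*

$$t<T\le\exp\bigl(O(N^3\epsilon^{-1}\ln(N/\epsilon))\bigr)$$

*with $\operatorname{expl}(\sigma_t)\le\epsilon$ and $\operatorname{expl}(\bar\sigma_T)\le\epsilon$.*

*Proof.* Let $\theta=\epsilon/(2N)$. Call time $t$ **bad** if some $r_t(h,a)\ge\theta$. By Equation 4, exploitability is at most $\epsilon/2$ at all other times.

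Put $d_t=\sum_h|V_{t+1}(h)-V_t(h)|$. Lemma 5 gives $\sum_td_t\le8N^2$. Divide time into consecutive windows. A window starting at $t_0$ ends at the first $t_1$ with $d_{t_0}+\dots+d_{t_1}\ge\theta$. There are at most $16N^3/\epsilon$ finite windows, followed by an infinite one.

Suppose $r_t(h,a)\ge\theta$ at some time in a window. The mover's advantage $\pm(V(ha)-V(h))$ is then at least $\theta$ at that time, so it is positive throughout the window. Hence $\sigma(h,a)$ never decreases in the window. Whenever $r_t(h,a)\ge\theta$, it grows by a factor of at least $1+\theta/(C+2)$. It starts the window at $e^{-\kappa t_0}/N$ or more, where $\kappa=\ln\frac{C+2}{C-2}$. Summing over the fewer than $N$ pairs $(h,a)$, the window has at most $B(t_0+1)$ bad times, where

$$B=2N(C+2)(\ln N+\kappa)/\theta.$$

In particular, there are finitely many bad times. Since $\epsilon$ is arbitrary, $\operatorname{expl}(\sigma_t)\to0$. Convexity gives the same for the averages.

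Let $M=\lceil8(B+1)/\epsilon\rceil$. Take the first window that contains all times from its start $t_0$ up to $T-1$, where $T=M(t_0+1)$. Each earlier window multiplies the starting time plus one by at most $M$. Hence $T\le M^{1+16N^3/\epsilon}$.

At most $(B+1)(t_0+1)\le\epsilon T/8$ of the times before $T$ are bad. The mean exploitability of $\sigma_0,\dots,\sigma_{T-1}$ is therefore at most $\epsilon/2+4\epsilon/8=\epsilon$. One of these profiles has exploitability at most $\epsilon$, and so does $\bar\sigma_T$ by convexity. □

This answers the question about dominated actions in [8] for the present class of games. If play passes through a strictly dominated action with probability $p$, its owner can gain a fixed positive multiple of $p$ by replacing it. Theorem 3 therefore implies $p\to0$. Theorem 1 shows that the average of $p$, summed over such actions, can first stay above $0.99$ for exponentially many iterations.

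## 5. CONCLUSION AND FUTURE WORK

We have shown that discrete-time SFRD, with a fixed shift and the uniform start, can take exponential time on zero-sum games that backward induction solves in linear time. The delay affects current and average strategies, and it occurs under the learning-rate condition of [8]. In two-player zero-sum perfect-information games, the time to first reach a fixed accuracy is also at most singly exponential.

The exponents $N$ and $N^3\log N$ remain apart. The constants in our construction are large and have not been optimized, so it makes no prediction about small games such as Kuhn poker. It would be interesting to know whether the coin flip can be removed, and whether the lower bound also holds for alternating updates.
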